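\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sm}{\mathfrak{S}_m}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bX}{\bar{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\LARGE \bf Distributed Data Association with Random Outliers\\ in Near-Diameter Time at Logarithmic Edge Connectivity}
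\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If pairwise data associations are perfect, $n$ sensors that observe the same $m$ targets can agree on labels in $D$ rounds, where $D$ is the diameter of the network. We show that a constant rate of random outliers costs only a polylogarithmic factor more, on every undirected network whose edge connectivity is a large enough multiple of $\log(nm)$. With high probability all labels are recovered exactly, and each link carries only $m\,\mathrm{polylog}(nm)$ bits in total. No spectral gap, geometry or short cycles are required. We assume that errors are independent across links and symmetric in the targets, and that each link knows its error law. For uniform outliers with a common rate, a lower bound on the inlier rate is enough. In that model, for polynomially small failure probability, even a centralized estimator needs the same connectivity up to a constant factor. In contrast, if a few links per sensor are always outliers and all others are perfect, nearly $\sqrt n$ rounds can be necessary at logarithmic diameter.
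\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Before a team of cameras or robots can fuse its observations, it has to agree on which observation belongs to which target. Neighboring sensors can match their observations, but many of these matches are wrong. Leonardos, Zhou and Daniilidis \cite{lzd} proposed to repair them without a central processor, by an averaging protocol or by a decentralized spectral method. They proved that averaging finds the true labels when there is no noise and that it still converges when there is. Exact recovery in the presence of outliers was observed only in experiments.

This leaves open what decentralization costs. Can sensors that exchange short messages tolerate as many outliers as a central processor, and how long does it take them? There are reasons to expect a high cost. The speed of averaging and of orthogonal iteration is governed by eigenvalue gaps, which can be tiny even when the diameter is small. Moreover, with short messages, global tasks such as finding a minimum spanning tree or solving a Laplacian system need nearly $\sqrt n$ rounds on some networks of logarithmic diameter \cite{pr,dassarma,forster}.

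We show that data association with random outliers escapes both obstacles. Throughout, links are two-way and all sensors see the same $m$ targets. We prove the following.

1) Suppose that errors are independent across links, symmetric in the targets and of known law, and that every link has reliability at least $p$ (Definition \ref{def:noise}). Let $L=\log(nm/\delta)$. On every graph of edge connectivity at least $cL/p^2$, with $c$ an absolute constant, our protocol recovers all labels with probability at least $1-\delta$. It uses $D\,(L/p)^{O(1)}$ rounds and $m\,(L/p)^{O(1)}$ bits per link (Theorem \ref{thm:main}).

2) For uniform outliers with a common inlier rate, only a lower bound on that rate has to be known (Theorem \ref{thm:unknown}).

3) For uniform outliers with fixed $p<1$ and $\delta=(nm)^{-2}$, these guarantees are nearly optimal on each individual graph. The connectivity is optimal up to a constant factor, and the number of rounds up to a polylogarithmic factor (Lemma \ref{lem:lower}).

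4) The randomness of the outliers is essential. If they occupy a fixed sparse set of links, the $\sqrt n$ barrier returns, even if that set is known (Theorem \ref{thm:sqrt}).

The protocol rests on one observation. Call a link resolved if its true association is known. If the resolved links form long paths while the network has small diameter, then many unresolved links must touch those paths, and each of them carries a measurement. Contracting short stretches of resolved links therefore leaves a dense multigraph of measurements. We show that in any dense multigraph most links can be resolved quickly.

Section \ref{sec:related} reviews earlier work, and Sections \ref{sec:prelim} and \ref{sec:problem} fix the tools and the model. Section \ref{sec:weak} gives a procedure that is accurate on most links, and Section \ref{sec:exact} builds the exact protocol from it. Lower bounds are in Section \ref{sec:lower} and proofs are in the Appendix.

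%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{RELATED WORK}\label{sec:related}

Spectral and semidefinite relaxations of multi-way matching were studied by Pachauri et al.\ \cite{pachauri}, Huang and Guibas \cite{hg} and Chen et al.\ \cite{cgh}. Under uniform outliers on complete or Erd\H{o}s--R\'enyi graphs, exact recovery was proved by Ling \cite{ling} for the spectral method, by Lerman and Shi \cite{ls} for message passing on cycles, and by Huroyan and Lerman \cite{hl} for projected power iterations. For general graphs, Chen, Suh and Goldsmith \cite{csg} identified the minimum cut as the key parameter for maximum likelihood recovery. For two targets, Abbe et al.\ \cite{abbs} gave an efficient method whose guarantee depends on the spectral gap, and Chen et al.\ \cite{ckst} removed this dependence on rings, lines and grids. On their graph families, several of these works give sharper thresholds than ours. They do not treat the time needed on a general network with limited bandwidth.

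Decentralized association was studied by Aragues et al.\ \cite{aragues}, who detect and break inconsistent cycles, and in \cite{lzd}, whose spectral method builds on Kempe and McSherry \cite{km}. We know of no earlier protocol that provably recovers the labels from a constant rate of outliers, with short messages, in time close to the diameter of a general graph. General techniques for computing on contracted graphs take about $D+\sqrt n$ rounds \cite{forster}.

Several of our ingredients are borrowed. Merging fragments of controlled diameter comes from spanning tree algorithms \cite{gkp}, and we select leaders with the ruling sets of \cite{aglp}. Grothendieck's inequality was used for recovery on sparse graphs by Gu\'edon and Vershynin \cite{gv}, and for predicting unobserved entries by Srebro and Shraibman \cite{ss}. Our semidefinite solver is a version of matrix multiplicative weights \cite{ak,bkf}. The rehearsal step of Section \ref{sec:exact} is a parametric bootstrap, and Theorem \ref{thm:sqrt} adapts the construction of \cite{pr,dassarma}. What we add is the counting argument of Lemma \ref{lem:pieces}, which removes the $\sqrt n$ term, and a way to resolve most links of an arbitrary dense multigraph on a schedule that does not depend on the data.

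%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES, NOTATION AND DEFINITIONS}\label{sec:prelim}

\subsection{Graph Theory}

The sensor graph $\cG=(\cV,\cE)$ is simple, undirected and connected, with $\cV=[n]=\{1,\ldots,n\}$ and $n\ge2$. Its edges are called \emph{links}. Its diameter is $D$. Its \emph{edge connectivity} $\lambda$ is the least number of links leaving a nonempty proper subset of $\cV$.

\subsection{Matrices and Permutations}

We write $\ip{A}{B}=\tr(A^TB)$, $\norm{A}$ for the spectral norm, and $|A|$ for the matrix of absolute values of the entries. A matrix is \emph{feasible} if all its rows have Euclidean norm at most $1$.

Let $m\ge2$ and let $\Sm$ be the group of $m\times m$ permutation matrices. Let $J$ be the $m\times m$ all-ones matrix and $P=I-J/m$. For $Z\in\Sm$ put
\[
\phi(Z)=(\tr Z-1)/(m-1)\in[-1,1].
\]
A matrix that commutes with all of $\Sm$ has the form $\alpha I+\beta J$. Comparing traces and row sums, we get for fixed $Z$ and uniform $g\in\Sm$
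\begin{equation}\label{eq:classmean}
\E[gZg^T]=J/m+\phi(Z)P .
\end{equation}

\subsection{Standard Inequalities}

A random variable $\xi$ has \emph{variance proxy} $v$ if $\E e^{t\xi}\le e^{t^2v/2}$ for all real $t$. Variance proxies add over independent variables. We use the following facts.

(F1) The maximum of $K$ variables with variance proxy $v$ has mean at most $\sqrt{2v\log K}$.

(F2) \emph{Hoeffding.} The average of $R$ independent variables in $[-1,1]$ exceeds its mean by $t$ or more with probability at most $e^{-Rt^2/2}$.

(F3) \emph{Maurey \cite{maurey}.} If $f:\Sm\to\mathbb R$ changes by at most $a$ when its argument is multiplied by a transposition, and $g$ is uniform, then $f(g)-\E f(g)$ has variance proxy $a^2m$.

(F4) \emph{Grothendieck} (see \cite{gv}). For a real matrix $A$ and vectors $w_a$ of norm at most $1$,
\[
\Bigl|\sum_{a,b}A_{ab}\ip{w_a}{w_b}\Bigr|\le 2\max_{x_a,y_b=\pm1}\sum_{a,b}A_{ab}x_ay_b .
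\]

(F5) \emph{Random projection} (\cite{achlioptas} and polarization). Let $w_1,\ldots,w_K\in\mathbb R^K$ and $\theta,\beta\in(0,1/2)$. Let $\Gamma$ be a $K\times q$ matrix of independent uniform signs, where $q$ is at least a large constant times $\theta^{-2}\log(K/\beta)$. With probability at least $1-\beta$, for all $a,b$,
\[
|q^{-1}w_a^T\Gamma\Gamma^Tw_b-w_a^Tw_b|\le\theta\norm{w_a}\norm{w_b}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMALIZATION}\label{sec:problem}

Sensor $i$ lists the targets in an unknown order $\Pi_i\in\Sm$, its \emph{label}. The true association between $i$ and $j$ is $\Pi_i\Pi_j^T$.

\begin{definition}[Noise model]\label{def:noise}
Orient each link arbitrarily. Both ends of $e=(i,j)$ observe
\[
\tPi_{e}=\Pi_iZ_e\Pi_j^T ,
\]
where the errors $Z_e\in\Sm$ are independent. The law $\nu_e$ of $Z_e$ is \emph{symmetric in the targets}: $g^TZ_eg$ has the same law for every $g\in\Sm$. The \emph{reliability} of $e$ is $p_e=\E\phi(Z_e)$.
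\end{definition}

Reliability $1$ is a perfect matcher, and reliability $0$ is as accurate as guessing. In the \emph{uniform outlier model} with inlier rate $p$, each $Z_e$ is the identity with probability $p$ and is uniform otherwise, so $p_e=p$. The definition also covers errors that scramble a uniformly random subset of the targets on every link. This is a natural model for the synthetic experiments of \cite{lzd}.

Communication proceeds in synchronous rounds. In a round, a sensor may send to each neighbor one message of at most
\[
B=\lceil m\log_2(nm)\rceil
\]
bits, enough for one label and one identifier. For fixed $m$ this is the CONGEST model. A sensor knows its identifier, its links and their observed associations, and the parameters $n,m,p,\delta$. It has private randomness and does not know the rest of the graph. As in \cite{lzd}, sensor $1$ fixes the global ambiguity.

\begin{definition}[Exact recovery]
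A protocol achieves \emph{exact recovery with error} $\delta$ if, for every choice of labels, with probability at least $1-\delta$ all sensors $i$ output $\Pi_i\Pi_1^T$.
\end{definition}

We take $p\in(0,1]$, $\delta\in(0,1/2]$ and $L=\log(nm/\delta)$. The notation $\tO(x)$ means at most $x\,(L/p)^{c}$ for an absolute constant $c$. It hides powers of $1/p$ as well as logarithms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{WEAK ASSOCIATION ON DENSE MULTIGRAPHS}\label{sec:weak}

In this section we work on a loopless multigraph with $N$ nodes and a set $\cF$ of at most $M$ links. It need not be connected. Its nodes have labels $\Pi_u$ and its links carry associations as in Definition \ref{def:noise}. The goal is to give every observed target a short vector, so that on most links corresponding targets get nearly equal vectors.

\subsection{Algorithm}

We need an approximate solver for a semidefinite program.

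\begin{lemma}\label{lem:solver}
Let $A$ be a symmetric $K\times K$ matrix, $K\ge2$. Let $d_a$ be positive integers with $\sum_b|A_{ab}|\le d_a$, let $\Delta=\sum_ad_a$, and let $0<\epsilon<1/2$. There is a randomized algorithm that always returns a feasible $X$, and satisfies
\[
\E\tr(X^TAX)\ge\tr(X_*^TAX_*)-\epsilon\Delta
\]
for every $X_*$ with unit rows. Apart from computations within single rows, it only multiplies vectors by $A$ and sums the entries of vectors. The number of these operations, the number of columns of $X$, and the bit length of the entries of these vectors and of $X$ are polynomial in $\epsilon^{-1}\log\Delta$.
\end{lemma}

The proof is in Appendix \ref{app:solver}. Give each link of $\cF$ an independent uniform color in $[R]$, and let $\cF_r$ be the set of links of color $r$. \emph{Run} $r$ consists of the following steps, with fresh randomness.

\begin{enumerate}
\item Each node $u$ draws a uniform $Q_u\in\Sm$.
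\item Let $A$ be the symmetric $Nm\times Nm$ matrix such that, for $X'$ with blocks $X'_u$ of $m$ rows, $\tr(X'^TAX')$ equals
\[
\sum_{e=(u,v)\in\cF_r}\tr\bigl(X_u'^T(Q_u\tPi_eQ_v^T-J/m)X'_v\bigr).
\]
Compute $X'$ by Lemma \ref{lem:solver}. For the rows of node $u$, take $d_a$ to be one plus the degree of $u$ in $\cF_r$.
\item Node $u$ outputs $X_u^r=Q_u^TX'_u$.
\end{enumerate}

The choice of $d_a$ is valid. Each link contributes half of $Q_u\tPi_eQ_v^T-J/m$ to block $(u,v)$ and the transpose to block $(v,u)$, and these halves have absolute row and column sums at most $1$.

\subsection{Properties}

Let $\bX_u^r=\Pi_u^TX_u^r$ be the output with its rows in the true order. For every link $e=(u,v)\in\cF$, of any color, define the \emph{score}
\begin{equation}\label{eq:score}
s_e^r=\tfrac1m\tr\bigl((\bX_u^r)^TP\bX_v^r\bigr)\in[-1,1].
\end{equation}
A run sees only one color class. Nevertheless it scores well on most of $\cF$, provided that $\epsilon$ and $NR/M$ are small.

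\begin{lemma}\label{lem:weak}
Suppose that $NR\le M$ and that all reliabilities are at least $p'>0$. Then, with the expectation taken over colors, errors and the randomness of the run,
\[
\E\sum_{e\in\cF}(1-s_e^r)\le\frac{M}{p'}\Bigl(3\epsilon+70\sqrt{NR/M}\Bigr).
\]
\end{lemma}

The bound depends neither on $m$ nor on the shape of the multigraph. It is proved in Appendix \ref{app:weak}. We combine the runs through
\begin{equation}\label{eq:vote}
S_e=\frac1R\sum_{r=1}^RX_u^r(X_v^r)^T,\quad
\kappa_e=\frac1R\sum_{r=1}^R\E[s_e^r\mid\text{colors}].
\end{equation}
By the next lemma, proved in Appendix \ref{app:vote}, a link with a good expected score is decoded exactly, for all $m$ targets at once.

\begin{lemma}\label{lem:vote}
Condition on the colors. Then: (a) the families $(\bX_u^r)_u$, $r\in[R]$, are independent, and their laws do not depend on the labels; (b) if $e=(u,v)$ has $\kappa_e\ge1/4$, then with probability at least $1-2m^2e^{-R/128}$ every row of $S_e$ has a unique largest entry, located where $\Pi_u\Pi_v^T$ has its $1$.
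\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DISTRIBUTED EXACT ASSOCIATION}\label{sec:exact}

\subsection{Algorithm}

Sensor $1$ first builds a breadth-first tree of $\cG$ and announces twice its depth, $\hat D\in[D,2D]$. This takes $O(D)$ rounds. We set
\begin{gather*}
R=\lceil640L\rceil,\qquad \epsilon=p/1000,\qquad k=\lceil10^9R/p^2\rceil,\\
\ell=k(2\hat D+1),\qquad T=\lceil\log_2(2n^2/\delta)\rceil .
\end{gather*}
No attempt is made to optimize the constants.

The protocol maintains a set $\cU$ of \emph{unresolved} links, initially $\cE$. Every other link is \emph{resolved}, and its ends store an estimate of its true association. Let $\cH=(\cV,\cE\setminus\cU)$. Components of $\cH$ may have diameter far larger than $D$, so we cannot afford to contract them. The key lemma shows that it is enough to contract shallow pieces.

\begin{lemma}\label{lem:pieces}
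Suppose that $\lambda\ge k$ and $\cU\neq\emptyset$. In $O(\ell\log n)$ rounds, with $O(\log n)$ bits per link, the sensors can deterministically partition $\cV$ into $N$ \emph{pieces} such that: (a) each piece is spanned by a tree in $\cH$ of depth $O(\ell\log n)$, rooted at a \emph{leader}; (b) either $N=1$ or $N\le2|\cU|/k$.
\end{lemma}

The proof is in Appendix \ref{app:pieces}. We identify a piece with its leader. The protocol performs $T$ phases, skipping a phase if $\cU=\emptyset$. A phase has five steps.

\begin{enumerate}
\item \emph{Partition.} Build the pieces. By composing stored associations down its tree, sensor $i$ in piece $u$ computes $\Pi_i\Pi_u^T$. It sends this matrix and the identifier $u$ to its neighbors. Links of $\cU$ inside a piece are thereby resolved.

\item \emph{Contraction.} The remaining links of $\cU$ form a multigraph $\cF$ on the pieces. A link $e=(i,j)$ from piece $u$ to piece $v$ gets the association
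\begin{equation}\label{eq:transport}
(\Pi_i\Pi_u^T)^T\,\tPi_e\,(\Pi_j\Pi_v^T)=\Pi_uZ_e\Pi_v^T
\end{equation}
and a fresh uniform color in $[R]$.

\item \emph{Rehearsal.} Each $e\in\cF$ draws a synthetic association from $\nu_e$. These form an instance in which all labels are known to equal $I$. Perform the $R$ runs on it. The ends of $e$ compute the scores \eqref{eq:score} and their average $\hat\kappa_e$.

\item \emph{Selection.} Link $e$ is \emph{accepted} if $\hat\kappa_e\ge1/2$.

\item \emph{Decoding.} Perform the $R$ runs on the associations \eqref{eq:transport}, with the same colors. Each accepted link reads $\Pi_u\Pi_v^T$ from the row maxima of $S_e$, using $I$ if they do not define a permutation. It stores $(\Pi_i\Pi_u^T)(\Pi_u\Pi_v^T)(\Pi_j\Pi_v^T)^T$ and leaves $\cU$.
\end{enumerate}

After the last phase, stored associations are composed down the breadth-first tree of $\cG$, and each sensor outputs the result.

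\subsection{Properties}

The following theorem is our main result. It is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let the errors follow Definition \ref{def:noise}, with $p_e\ge p$ and with $\nu_e$ known to the ends of $e$, for every link $e$. If
\begin{equation}\label{eq:condition}
\lambda\ge c\,p^{-2}\log(nm/\delta),
\end{equation}
then the protocol achieves exact recovery with error $\delta$. It takes $\tO(D)$ rounds and sends $\tO(m)$ bits in total over each link.
\end{thm}

\begin{remark}
The rehearsal has two purposes. Lemma \ref{lem:weak} does not say which links are decodable, and the rehearsal finds them. It also makes $\cU$ independent of the real errors. The same measurements can therefore be reused in every phase, which keeps \eqref{eq:condition} at a single logarithm.
\end{remark}

The laws $\nu_e$ are used only in the rehearsal. For uniform outliers the rate need not be known, as we show in Appendix \ref{app:unknown}.

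\begin{thm}\label{thm:unknown}
Consider the uniform outlier model with a common, unknown inlier rate $p_*$, and let the sensors know only a lower bound $p\le p_*$. Under \eqref{eq:condition}, a variant of the protocol has all the guarantees of Theorem \ref{thm:main}.
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LOWER BOUNDS}\label{sec:lower}

We first record two elementary bounds that hold on every graph. The first is a standard two-point bound; see \cite{csg} for related converses. Both are proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:lower}
(a) In the uniform outlier model with inlier rate $p<1$, exact recovery with error $\delta$ requires
\[
\delta\ge\tfrac14(1-h)^{2\lambda},\qquad h=\min\Bigl\{p,\frac{m!\,p^2}{4(1-p)}\Bigr\},
\]
even for a centralized estimator with unlimited computation. (b) Exact recovery with error less than $1/2$ requires at least $D/2-1$ rounds, even without noise and with unlimited messages.
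\end{lemma}

If $\delta\le(nm)^{-2}$, then $\log(1/(4\delta))\ge L/3$. For such $\delta$, condition \eqref{eq:condition} is therefore necessary up to a constant factor in two cases: when $p<1$ is fixed and $m$ is arbitrary, and when $m$ is fixed and $p\le1/2$ is arbitrary. We do not claim that the factor $p^{-2}$ is optimal for growing $m$.

Next we show that the hypothesis $p_e\ge p$ for \emph{every} link cannot be replaced by high connectivity of the reliable links. Call a link \emph{perfect} if $Z_e=I$ and \emph{useless} if $Z_e$ is uniform. Useless links still carry messages.

\begin{thm}\label{thm:sqrt}
Let $s\ge1$, let $b\ge4$ be a power of two, and let $n=sb^2$. There is a sensor graph on $n$ sensors with $D=O(\log b)$ in which every link is perfect or useless, each sensor has $O(\log b)$ useless links, and the perfect links form a spanning subgraph of edge connectivity at least $s$. On this graph, exact recovery with error $1/2$ requires
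\[
\Omega\bigl(\sqrt{n/s}\,/\log^2(nm)\bigr)
\]
rounds, even if the graph and the useless links are known to all sensors.
\end{thm}

The proof is in Appendix \ref{app:sqrt}. Fix $m$ and let $s$ be a large multiple of $\log b$. If each link of this graph is an outlier with probability $0.99$, then polylogarithmically many rounds suffice. If instead the useless links are outliers and all the others are perfect, nearly $\sqrt n$ rounds are needed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS AND FUTURE WORK}

For a constant rate of uniform outliers and polynomially small failure probability, decentralization costs at most a constant factor in connectivity on any undirected network. The outliers, in turn, cost at most a polylogarithmic factor in time and in bits per link. These results are theoretical. Our constants and exponents are large, and we report no experiments. It remains open whether near-diameter time is possible for general unknown error laws, for one-way links, or at the sharp connectivity threshold. Sensors that see different sets of targets are also not covered.

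%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:solver}}\label{app:solver}

Put $\gamma=\epsilon/7$, $\mu_a=d_a/\Delta$, $\Lambda=\diag(d)$ and $\hat A=\Lambda^{-1/2}A\Lambda^{-1/2}$. For every vector $x$,
\[
\sum_{a,b}\frac{|A_{ab}||x_a||x_b|}{\sqrt{d_ad_b}}\le\sum_{a,b}|A_{ab}|\frac{x_a^2}{d_a}\le\norm{x}^2,
\]
so $|\hat A|$ and $\hat A$ have norm at most $1$. The matrix $W_*=\Lambda^{1/2}X_*X_*^T\Lambda^{1/2}/\Delta$ is positive semidefinite with diagonal $\mu$. Let $\omega=\ip{\hat A}{W_*}=\tr(X_*^TAX_*)/\Delta$, and define
\[
f(W)=\ip{\hat A}{W}-\gamma^{-1}\sum_a(W_{aa}-\mu_a)_+ .
\]

\emph{Clipping.} Let $\norm{Y}_F=1$. Obtain $Y'$ by shrinking each row $y_a$, if necessary, to norm $\sqrt{\mu_a}$. With $V=\sum_a(\norm{y_a}^2-\mu_a)_+$ we have $\norm{Y-Y'}_F^2\le V$. Hence
\[
|\ip{\hat A}{YY^T-Y'Y'^T}|\le2\sqrt V\le\gamma+V/\gamma .
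\]
The matrix $X(Y)$ with rows $y_a'/\sqrt{\mu_a}$ is therefore feasible, and
\begin{equation}\label{eq:clip}
\tr\bigl(X(Y)^TAX(Y)\bigr)/\Delta\ge f(YY^T)-\gamma .
\end{equation}

\emph{Iteration.} Let $\rho=2/\gamma$, $\eta=\gamma/\rho^2$, $\theta=\gamma/(6\rho)$ and $\tau=\lceil\log K/(\eta\gamma)\rceil$. Start from $H_1=0$. For $t=1,\ldots,\tau$, draw a fresh $\Gamma_t$ as in (F5) with $\beta=\gamma/\tau$. Compute $e^{H_t/2}\Gamma_t$ with relative Frobenius error at most $\theta$, and let $Y_t$ be the result scaled to Frobenius norm $1$. Let $z_t\in\{0,1\}^K$ indicate the rows $a$ of $Y_t$ whose squared norm exceeds $\mu_a$. Set
\[
G_t=\hat A-\gamma^{-1}\diag(z_t),\qquad H_{t+1}=H_t+\eta G_t .
\]
Both $G_t$ and $|G_t|$ have norm at most $\rho$. By the choice of $z_t$, and since $W_*$ has diagonal $\mu$,
\begin{equation}\label{eq:linear}
\omega-f(Y_tY_t^T)=\ip{G_t}{W_*-Y_tY_t^T}.
\end{equation}

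Let $W_t=e^{H_t}/\tr e^{H_t}$. The Golden--Thompson inequality $\tr e^{H+G}\le\tr(e^He^G)$ and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
\log\tr e^{H_{t+1}}\le\log\tr e^{H_t}+\eta\ip{G_t}{W_t}+\eta^2\rho^2 .
\]
Also $\ip{H_{\tau+1}}{W_*}\le\log\tr e^{H_{\tau+1}}$. Summing over $t$,
\begin{equation}\label{eq:regret}
\frac1\tau\sum_t\ip{G_t}{W_*-W_t}\le\frac{\log K}{\eta\tau}+\eta\rho^2\le2\gamma .
\end{equation}

\emph{Projection error.} Apply (F5) to the rows of $W_t^{1/2}$, conditionally on the past. With probability at least $1-\gamma$, for all $t$ the matrix $\hat W_t=W_t^{1/2}\Gamma_t\Gamma_t^TW_t^{1/2}/q$ satisfies
\[
|[\hat W_t-W_t]_{ab}|\le\theta\sqrt{[W_t]_{aa}[W_t]_{bb}}\quad\text{for all }a,b .
\]
On this event $|\ip{G_t}{\hat W_t-W_t}|\le\theta\rho$ and $|\tr\hat W_t-1|\le\theta$. Scaling $\hat W_t$ to trace $1$ moves it by at most $\theta$ in trace norm. The numerical error moves $Y_t$ by at most $2\theta$ in Frobenius norm, and so moves $Y_tY_t^T$ by at most $4\theta$ in trace norm. Thus
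\[
|\ip{G_t}{Y_tY_t^T-W_t}|\le6\theta\rho=\gamma .
\]

\emph{Output.} Return $\tau^{-1/2}[X(Y_1),\ldots,X(Y_\tau)]$, with entries rounded toward zero so that each row moves by at most $\gamma/2$. This matrix $X$ is always feasible, and rounding changes the objective by at most $\gamma\Delta$. On the event above, \eqref{eq:clip}--\eqref{eq:regret} give $\tr(X^TAX)/\Delta\ge\omega-5\gamma$. Off the event, the same quantity is at least $-1\ge\omega-2$. Its mean is thus at least $\omega-7\gamma$.

\emph{Cost.} We have $\norm{H_t}\le\tau\eta\rho=:\sigma=O(\gamma^{-2}\log K)$, so $\norm{e^{H_t/2}\Gamma_t}_F\ge e^{-\sigma/2}\norm{\Gamma_t}_F$. Hence $O(\sigma+\log(1/\theta))$ terms of the Taylor series give the required accuracy. Each term is obtained from the previous one by one multiplication by $A$ per column, together with row operations. A rounding error in one term is amplified by at most $e^{\sigma/2}$ in the sum, so fixed-point numbers with $O(\sigma+\log(\Delta/\theta))$ bits suffice. The Frobenius norm takes one sum over all rows, and everything else is done within rows. \QEDA

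\subsection{Proof of Lemma \ref{lem:weak}}\label{app:weak}

Let $\chi_e$ indicate that $e$ has color $r$, and put $M_r=|\cF_r|$, so $\E M_r\le M/R$. In the variables $\bX_u=(Q_u\Pi_u)^TX'_u$, the objective of the run is
\[
F(\bX)=\sum_{e=(u,v)\in\cF}\chi_e\tr\bigl(\bX_u^T(Z_e-J/m)\bX_v\bigr).
\]
We compare it with
\[
\Phi(\bX)=\frac1R\sum_{e=(u,v)\in\cF}p_e\tr(\bX_u^TP\bX_v).
\]
Let $\Xi=\sup|F-\Phi|$, over feasible $\bX$ with any number of columns. Write $\phi_e=\phi(Z_e)$ and $F-\Phi=F_1+F_2$, where
\begin{align*}
F_1&=\sum_e\chi_e\tr\bigl(\bX_u^T(Z_e-J/m-\phi_eP)\bX_v\bigr),\\
F_2&=\sum_e(\chi_e\phi_e-p_e/R)\tr(\bX_u^TP\bX_v).
\end{align*}

Applying (F4) to the $Nm$ rows of $\bX$ gives
\[
\sup|F_1|\le2\max_{x,y}\sum_e\chi_e\,x_u^T(Z_e-J/m-\phi_eP)y_v ,
\]
where $x_u,y_u\in\{\pm1\}^m$. Condition on the colors and on the cycle types of all errors. Then $Z_e$ is distributed as $g_eZ_e^0g_e^T$, with $Z_e^0$ fixed and the $g_e$ independent and uniform. Each summand has mean zero by \eqref{eq:classmean}. Multiplying $g_e$ by a transposition has the effect of swapping two entries of $x_u$ and two entries of $y_v$, which changes the summand by at most $8$. By (F3) the sum has variance proxy $64mM_r$. There are $4^{Nm}$ pairs $(x,y)$, so (F1) and Jensen's inequality give
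\[
\E\sup|F_1|\le28\,m\sqrt{NM/R}.
\]

For $F_2$, apply (F4) to the $N$ matrices $P\bX_u/\sqrt m$, which have Frobenius norm at most $1$. This gives
\[
\sup|F_2|\le2m\max_{x,y\in\{\pm1\}^N}\sum_e(\chi_e\phi_e-p_e/R)x_uy_v .
\]
The variables $\chi_e\phi_e$ are independent with means $p_e/R$. By symmetrization, the mean of the maximum is at most twice that of $\max_{x,y}\sum_e\varsigma_e\chi_e\phi_ex_uy_v$, where the $\varsigma_e$ are independent uniform signs. Given all $\chi_e$ and $\phi_e$, each of these $4^N$ sums has variance proxy $M_r$. By (F1), $\E\sup|F_2|\le7m\sqrt{NM/R}$. Hence $\E\Xi\le35m\sqrt{NM/R}$.

Let $\bX_*$ have all its blocks equal to $\sqrt{m/(m-1)}\,P$. Its rows are unit vectors, and its score \eqref{eq:score} is $1$ on every link. Since $s_e^r\le1$,
\begin{align*}
\frac{mp'}{R}\sum_e(1-s_e^r)&\le\Phi(\bX_*)-\Phi(\bX^r)\\
&\le F(\bX_*)-F(\bX^r)+2\Xi .
\end{align*}
Apply Lemma \ref{lem:solver} conditionally on the colors, the errors and the $Q_u$. Here $\Delta=m(2M_r+N)$, so
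\[
\E[F(\bX_*)-F(\bX^r)]\le\epsilon m(2M/R+N)\le3\epsilon mM/R .
\]
Combining the last two displays proves the lemma. \QEDA

\subsection{Proof of Lemma \ref{lem:vote}}\label{app:vote}

Different runs use disjoint sets of errors and independent randomness, so they are independent. Within a run, the matrices $\Pi'_u=Q_u\Pi_u$ are independent and uniform, whatever the labels are. The solver sees only the matrices $\Pi'_uZ_e\Pi_v'^T$, and $\bX_u^r=\Pi_u'^TX'_u$. This proves (a).

Fix $g\in\Sm$. Replace every $\Pi'_u$ by $\Pi'_ug$ and every $Z_e$ by $g^TZ_eg$. This preserves their joint law and does not change the input of the solver, but it replaces every $\bX_u^r$ by $g^T\bX_u^r$. Hence $\E[\bX_u^r(\bX_v^r)^T]$ commutes with all of $\Sm$. Averaging over $r$,
\[
\E S_e=\Pi_u(\alpha I+\beta J)\Pi_v^T=\alpha\,\Pi_u\Pi_v^T+\beta J
\]
for some $\alpha,\beta$. By \eqref{eq:score}, $\kappa_e=\alpha(m-1)/m$. So $\kappa_e\ge1/4$ implies $\alpha\ge1/4$.

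Each entry of $S_e$ is an average of $R$ independent variables in $[-1,1]$. By (F2), with probability at least $1-2m^2e^{-R/128}$, all entries differ from their means by less than $1/8$. This proves (b). \QEDA

\subsection{Proof of Lemma \ref{lem:pieces}}\label{app:pieces}

Each link of $\cU$ has two \emph{ports}, one at each end, so there are $2|\cU|$ ports. All balls below are taken in $\cH$. We claim that \emph{every ball of radius $\ell$ either equals $\cV$ or contains at least $k$ ports.}

First, every ball of radius $\hat D$ contains a port. To see this, take a shortest path in $\cG$ from its center to the set of sensors that have a port. The path has length at most $D$. It uses no link of $\cU$, since otherwise it would meet a port earlier. So it lies in $\cH$.

Now consider the ball of radius $\ell$ around a sensor $i$. Suppose that no sensor is at $\cH$-distance exactly $\ell$ from $i$. Then the ball is a component of $\cH$. Unless it equals $\cV$, at least $\lambda\ge k$ links leave it, and all of them belong to $\cU$.

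Otherwise, $\cH$ has a shortest path of length $\ell$ starting at $i$. Take the sensors on it at distances $j(2\hat D+1)$ from $i$, for $0\le j<k$. The balls of radius $\hat D$ around them are pairwise disjoint and lie in the ball of radius $\ell$ around $i$. Each contains a port. This proves the claim.

We choose leaders as in \cite{aglp}. Initially every sensor is a candidate. Process the $\lceil\log_2(n+1)\rceil$ bit positions of the identifiers in turn. For each position, the candidates whose bit is $0$ flood a signal to distance $2\ell$ in $\cH$, and each sensor forwards it at most once. Candidates whose bit is $1$ withdraw if the signal reaches them. The candidates that remain at the end are the leaders.

Two leaders differ in some bit, so their $\cH$-distance exceeds $2\ell$. The balls of radius $\ell$ around the leaders are therefore disjoint. If $N\ge2$, none of them equals $\cV$, and the claim gives $Nk\le2|\cU|$. This is (b).

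Each bit position increases the distance from a sensor to the nearest candidate by at most $2\ell$. Every sensor is thus within $O(\ell\log n)$ of a leader. Run a breadth-first search in $\cH$ from all leaders at once, in which each sensor joins the piece of a neighbor that reaches it first, with ties broken by identifier. This gives (a). \QEDA

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Choose $c$ so that \eqref{eq:condition} implies $\lambda\ge k$. Call the sets $\cU$, the pieces, the colors and the rehearsals of all phases the \emph{schedule}. No observed or stored association influences the schedule. It is therefore independent of the errors $(Z_e)$ and of the randomness used in the decoding steps.

\emph{Progress.} Condition on the schedule before a phase, and let $M=|\cU|>0$. If $N=1$, all links are resolved in step 1. Otherwise Lemma \ref{lem:pieces} gives $NR/M\le2R/k\le2\cdot10^{-9}p^2$. So for reliabilities at least $p'$, Lemma \ref{lem:weak} gives
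\begin{equation}\label{eq:progress}
\E\sum_{e\in\cF}(1-s_e^r)\le\frac{p}{128\,p'}\,M .
\end{equation}
Apply this to the rehearsal with $p'=p$, and average over $r$. Every link has $1-\hat\kappa_e\ge0$, and a rejected link has $1-\hat\kappa_e>1/2$. So the expected number of rejected links is at most $M/64\le M/2$. After $T$ phases,
\[
\Pr[\cU\ne\emptyset]\le\E|\cU|\le2^{-T}n^2/2\le\delta/4 .
\]

\emph{Correctness.} In each phase, define the \emph{ideal} decoding as step 5 applied, with the same randomness, to the right-hand side of \eqref{eq:transport}. It agrees with the actual decoding if all stored associations are correct. Call a link \emph{bad} in a phase if it is accepted and its ideal decoding is wrong.

Condition on the schedule up to and including the colors of this phase. The errors still have their original joint law, so Lemma \ref{lem:vote} applies to the ideal decoding. By part (a) of that lemma, the scores of the rehearsal have the same law as those of the ideal decoding. Thus $\hat\kappa_e$ is an average of $R$ independent variables in $[-1,1]$, and its mean is $\kappa_e$.

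If $\kappa_e<1/4$, then by (F2) the link is accepted with probability at most $e^{-R/32}$. If $\kappa_e\ge1/4$, part (b) bounds the probability of a wrong decoding. In both cases $e$ is bad with probability at most $2m^2e^{-R/128}$. Since $T\le2n^2/\delta$ and $e^{-R/128}\le(\delta/(nm))^5$, the probability that any link is ever bad is at most
\[
T\,n^2m^2e^{-R/128}\le2\delta^4/(nm^3)\le\delta/4 .
\]
If no link is ever bad, induction over the phases shows that all stored associations are correct. If moreover $\cU=\emptyset$ at the end, every sensor outputs $\Pi_i\Pi_1^T$. The total failure probability is at most $\delta/2$.

\emph{Cost.} In a run, leader $u$ holds the $m$ rows of node $u$. It sends $Q_u$ down its tree and across the links of $\cF$ that leave its piece, and it obtains its degree in $\cF_r$ by summing up the tree. To multiply a vector by $A$, each leader sends its $m$ entries down its tree, and the ends of each link of $\cF_r$ exchange them. Each end computes the contribution of that link, and the contributions are summed up the trees. These sums are exact, because $2mA$ is an integer matrix and the division by $2m$ can be left to the leaders. The trees are disjoint, so all pieces work in parallel.

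Sums over all rows use the breadth-first tree of $\cG$. At the end of the run, $X_u^r$ is sent down the tree and across the links of $\cF$. Both ends of a link can then evaluate the scores in a rehearsal, and $S_e$ in a decoding. Colors and synthetic associations are drawn by one end of a link and sent to the other.

Since $\Delta\le mn^2$, Lemma \ref{lem:solver} shows that each of these operations sends $\tO(m)$ bits over a link. Each takes $\tO(\ell\log n+D)=\tO(D)$ rounds, and is allotted a fixed number of rounds known to all sensors. There are $\tO(1)$ operations per run and at most $2RT=\tO(1)$ runs. The partitions and the final propagation obey the same bounds. \QEDA

\subsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

We change steps 3 to 5. For each decoding run, sensor $1$ announces a fresh uniform $\xi\in[1/2,1]$. For that run only, each link of its color independently keeps its association with probability $\xi$, and otherwise replaces it by a uniform permutation. The run then sees the uniform outlier model with a rate that is uniform on $[p_*/2,p_*]$.

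For each $a\in\{1,\frac12,\frac14,\ldots\}$ with $a\ge p$, we hold one rehearsal with the same colors. In it, each run uses uniform outliers with a fresh rate, drawn uniformly from $[a/4,a]$ by sensor $1$. Let $\hat\kappa_{e,a}$ be the average score in this rehearsal, and let $\kappa_{e,a}$ be its mean given the colors. Accept $e$ if $\hat\kappa_{e,a}\ge7/8$ for every $a$. The proof of Lemma \ref{lem:vote} is unchanged, with the rate counted as part of the randomness of a run.

Apply \eqref{eq:progress} with $p'=a/4$, conditionally on the rate. The expected number of rejected links is at most
\[
8\sum_a\frac{4p}{128\,a}M\le M/2,
\]
because $\sum_ap/a\le2$. So the progress bound still holds.

Choose $a$ with $a/2<p_*\le a$. The uniform density on $[p_*/2,p_*]$ is everywhere at most three times the uniform density on $[a/4,a]$. Since $1-s_e^r\ge0$, it follows that
\[
1-\kappa_e\le3(1-\kappa_{e,a}).
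\]
If $\kappa_e<1/4$, then $\kappa_{e,a}<3/4$, and by (F2) the link is accepted with probability at most $e^{-R/128}$. So the correctness bound also still holds.

Finally, the rates must be announced with finite precision. Since $\lambda<n$, condition \eqref{eq:condition} implies that only $n^{O(1)}$ coin tosses depend on them. Truncating the rates to $O(L)$ bits thus changes the outcome of some toss with probability at most $\delta/2$. The cost grows by a factor $O(1+\log(1/p))$. \QEDA

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}

(a) Take a minimum cut and fix $g\ne I$. Compare two labelings. In the first, all labels equal $I$. In the second, the labels on the side without sensor $1$ equal $g$. The required outputs differ, while the laws of the observations differ only on the $\lambda$ links of the cut.

Put $a=(1-p)/m!$. On a link of the cut, the two laws have Bhattacharyya coefficient
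\[
2\sqrt{a(p+a)}+(m!-2)a=1-(\sqrt{p+a}-\sqrt a)^2 .
\]
This is at least $1-h$, since $(\sqrt{p+a}-\sqrt a)^2\le\min\{p,p^2/(4a)\}$. Let $\mathbb P_0,\mathbb P_1$ be the laws of all observations under the two labelings. The two error probabilities add up to at least $\sum\min\{\mathbb P_0,\mathbb P_1\}$. By the Cauchy--Schwarz inequality this is at least
\[
\tfrac12\Bigl(\sum\sqrt{\mathbb P_0\mathbb P_1}\Bigr)^2\ge\tfrac12(1-h)^{2\lambda}.
\]

(b) Changing $\Pi_1$ alone changes the required output of every other sensor. It changes the input only of sensor $1$ and its neighbors. Some sensor is at distance at least $D/2$ from sensor $1$, and in fewer than $D/2-1$ rounds the law of its output is unaffected. \QEDA

\subsection{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}

\emph{The graph.} Arrange $b^2$ cells $(x,y)$, with column $x$ and row $y$ in $\{0,\ldots,b-1\}$. Each cell is a clique of $s$ sensors, one of which is its representative. Sensor $1$ lies in cell $(0,0)$. Join cell $(x,y)$ completely to $(x+1,y)$, and cell $(0,y)$ completely to $(0,y+1)$. All these links are perfect. Deleting fewer than $s$ sensors leaves every cell nonempty and so leaves this subgraph connected. Hence its edge connectivity is at least $s$.

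Now add useless links between representatives that are not already joined. In each column, join $(x,y)$ to $(x,\lfloor y/2\rfloor)$ for $y\ge1$. In row $0$, join $(a2^j,0)$ to $((a+1)2^j,0)$ for all $j\ge1$ and $a\ge0$ for which both cells exist. Call links of this second kind \emph{chords}. Each sensor has $O(\log b)$ useless links. It reaches row $0$, and then cell $(0,0)$, in $O(\log b)$ steps. At most $\log_2b$ chords cross the gap between any two consecutive columns.

\emph{The labels.} Draw $g_0,\ldots,g_{b-1}\in\Sm$ independently and uniformly. Give label $I$ to all sensors in column $0$, and label $g_y$ to the other sensors of row $y$. The perfect links all show $I$, except those between columns $0$ and $1$. The observations on useless links are independent of the labels. Fix those observations and all the randomness of the protocol. The initial states in columns $x\ge2$ are then fixed, and the sensors of the last column must together output $(g_0,\ldots,g_{b-1})$.

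\emph{Counting.} Call a message of round $t$ \emph{special} if it travels along a chord from a column $x\le t$ to a column $x'\ge t+2$. Each round has at most $\log_2b$ special messages. In round $t$, every other message received in a column $x'\ge t+2$ comes from a column $x\ge t+1$. By induction, the states in columns $x\ge t+2$ after round $t$ are determined by the special messages of rounds $1,\ldots,t$.

A message, possibly absent, has at most $2^{B+1}$ values. So after $t\le b-3$ rounds, the joint output of the last column takes at most $2^{(B+1)t\log_2b}$ values. The correct output is uniform over $(m!)^b$ values. Success with probability $1/2$ therefore requires
\[
t\ge\min\Bigl\{b-2,\ \frac{b\log_2m!-1}{(B+1)\log_2b}\Bigr\}.
\]
Since $\log_2m!\ge m/2$ and $b=\sqrt{n/s}$, the theorem follows. \QEDA

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
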